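# Sharp step-size thresholds for proximal point and viscosity implicit-type algorithms in proper Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article determines how small the resolvent parameters $\lambda_n$ may be in two algorithms for monotone operators with the range condition, on a proper Hadamard space with more than one point. If some closed convex subset of the space admits a continuous rotation, the proximal point algorithm converges for all such operators with a zero exactly when $\sum\lambda_n^2=\infty$. If none does, the exact condition is $\sum\lambda_n=\infty$. We construct Hadamard manifolds of the second kind in every dimension. The same alternative governs the viscosity implicit-type algorithm of Chang, Yao, Wen and Wang, with weights $\alpha_n$ and $\beta_n$, when its mapping $T$ is the identity. Under their hypotheses, the critical order of $\lambda_n$ is $\sqrt{\alpha_n(\alpha_n+\beta_n)}$ in the first case and $\alpha_n$ in the second. For their full class of mappings $T$, the critical order is $\sqrt{\alpha_n}$ on every Hadamard manifold of finite dimension at least two.

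**MSC:** 47H05; 47H09; 47H20; 47J25; 53C23

**Keywords:** Hadamard space; Monotone operator; Proximal point algorithm; Viscosity implicit method; Step size; Rotation

## 1 Introduction

Minimization, saddle point and equilibrium problems can often be written as an inclusion

$$0\in A(x), \tag{1.1}$$

with $A$ monotone. Martinet [1] and Rockafellar [2] solved (1.1) in Hilbert spaces by iterating the resolvents of $A$:

$$x_{n+1}=J_{\lambda_n}x_n. \tag{1.2}$$

In 1978, Brézis and Lions [3] proved that, if $A$ is maximal monotone and has a zero, then $\sum\lambda_n^2=\infty$ gives weak convergence. For subdifferentials, $\sum\lambda_n=\infty$ is enough. The generator of the rotations of the plane shows that the square is needed in general.

In 2013, Bačák [4] extended the result for convex functions to Hadamard spaces, still under $\sum\lambda_n=\infty$. Khatibzadeh and Ranjbar [5] then treated monotone operators in these spaces. For monotone vector fields, see Chaipunya and Kohsaka [6].

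In 2018, Chang, Yao, Wen and Wang [7] combined the viscosity method of Takahashi [8] with an implicit rule, in order to find a zero of $A$ that is also fixed by an asymptotically nonexpansive mapping $T$. Their algorithm is

$$x_{n+1}=\alpha_nf(J_{\lambda_n}x_n)\oplus(1-\alpha_n)T^n\big(\beta_nJ_{\lambda_n}x_n\oplus(1-\beta_n)J_{\lambda_n}x_{n+1}\big), \tag{1.3}$$

where $f$ is a contraction and $\lambda_n$ is *constant*.

Recently, the preprint [9] considered vanishing parameters in related viscosity schemes in the linear setting. It finds that $\alpha_n$ must be compared with $\lambda_n^2$ in general and with $\lambda_n$ in special cases. Its counterexample also comes from a plane rotation.

A curved space need not have any rotations, even locally. It is therefore natural to ask in which spaces Bačák's condition suffices for all monotone operators, and how fast $\lambda_n$ may tend to zero in (1.3). We show that, in proper spaces, rotations of convex subsets are the only obstruction to Bačák's condition, and that any such rotation forces the condition of Brézis and Lions (Theorem 3.1). Example 3.2 gives manifolds without rotations.

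For (1.3), put

$$b_n=\alpha_n+\beta_n-\alpha_n\beta_n,$$

so that $(\alpha_n+\beta_n)/2\le b_n\le\alpha_n+\beta_n$. Theorems 3.3 and 3.4 give the following critical sizes $\nu_n$.

| Mapping $T$ | Proper Hadamard space | $\nu_n$ |
|---|---|---|
| as in [7] | any Hadamard manifold of dimension $\ge2$ | $\sqrt{\alpha_n}$ |
| identity | any space with a rotation | $\sqrt{\alpha_nb_n}$ |
| identity | any space without rotations, other than a point | $\alpha_n$ |

In each row, (1.3) converges under the hypotheses of [7] if $\lambda_n/\nu_n\to\infty$. On the other hand, for every choice of the weights, it can fail with some $\lambda_n$ between $\nu_n$ and a constant multiple of $\nu_n$. These lower bounds hold in each individual space of the stated kind. In particular, the first one holds on manifolds to which the third row also applies.

## 2 Preliminaries and rotations of Hadamard spaces

Throughout, $(X,d)$ is a *proper* Hadamard space. That is, $X$ is geodesic, its closed balls are compact, and

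$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y). \tag{2.1}$$

Hadamard manifolds are taken to be smooth and finite-dimensional. The quasilinearization

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big)$$

satisfies $\langle\overrightarrow{ab},\overrightarrow{xy}\rangle\le d(a,b)d(x,y)$ [10]. The projection $P_C$ onto a nonempty closed convex set is nonexpansive, and $p=P_Cu$ satisfies $\langle\overrightarrow{pu},\overrightarrow{pq}\rangle\le0$ for $q\in C$.

Taking $z=W_nc$ in (2.1) gives the following fact.

**(F)** If $W_n$ is $k_n$-Lipschitz, $k_n\to1$, $W_na\to a$ and $W_nb\to b$, then $W_nc\to c$ for all $c\in[a,b]$.

A mapping $T:X\to X$ is *asymptotically nonexpansive* if $T^n$ is $k_n$-Lipschitz, where $1\le k_n\to1$. By (F) and continuity, $\operatorname{Fix}(T)$ is then closed and convex.

The dual space $X^*$ of [11] consists of classes $[t\overrightarrow{ab}]$, acting by $\overrightarrow{xy}\mapsto t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. An operator $A:X\to2^{X^*}$ is *monotone* if $\langle u^*-v^*,\overrightarrow{vu}\rangle\ge0$ for $u^*\in Au$ and $v^*\in Av$. It satisfies the *range condition* if

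$$J_\lambda x=\{u:[\lambda^{-1}\overrightarrow{ux}]\in Au\}$$

is nonempty for all $x\in X$ and $\lambda>0$. For such a monotone operator, $J_\lambda$ is single-valued and nonexpansive, and its fixed point set is $Z:=A^{-1}(0)$ [5].

We call $A$ *admissible* if it is monotone, satisfies the range condition and has a zero. The function $r(x):=d(x,J_1x)$ is then $2$-Lipschitz and vanishes exactly on $Z$.

The inequality in our first lemma is the joint property $(P_2)$ of [12].

**Lemma 2.1** *Mappings $J_\lambda:X\to X$, $\lambda>0$, are the resolvents of a monotone operator with the range condition if and only if, whenever $u=J_\lambda x$ and $v=J_\mu y$,*

$$\frac{d^2(x,v)-d^2(u,v)-d^2(x,u)}{\lambda}+\frac{d^2(y,u)-d^2(u,v)-d^2(y,v)}{\mu}\ge0. \tag{2.2}$$

*Proof* This is the monotonicity inequality for $u^*=[\lambda^{-1}\overrightarrow{ux}]$ and $v^*=[\mu^{-1}\overrightarrow{vy}]$. Conversely, (2.2) makes $Au:=\{[\lambda^{-1}\overrightarrow{ux}]:\lambda>0,\ J_\lambda x=u\}$ monotone. Its resolvent at $x$ contains $J_\lambda x$ and is single-valued. □

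**Lemma 2.2** *Let $A$ be admissible, $x\in X$, $q\in Z$ and $\lambda,h>0$.*

1. $d^2(J_\lambda x,q)\le d^2(x,q)-d^2(x,J_\lambda x)$.
2. $d(J_\lambda x,J_hJ_\lambda x)\le(h/\lambda)\,d(x,J_\lambda x)$.
3. *For $\beta\in(0,1]$, the equation $w=\beta J_\lambda x\oplus(1-\beta)J_\lambda w$ has a unique solution $w=Q_{\lambda,\beta}x$. The mapping $Q_{\lambda,\beta}$ is nonexpansive and fixes every point of $Z$. With $y=J_\lambda x$ and $\mu=\lambda/\beta$,*
$$Q_{\lambda,\beta}x=\beta y\oplus(1-\beta)J_\mu y.$$

*Proof* For (1), take $y=q$ in (2.2). For (2), take $y=J_\lambda x$ and $\mu=h$, and use the triangle inequality.

In (3), existence and uniqueness follow from the contraction principle, and nonexpansiveness from convexity of the metric. Put $u=J_\lambda w$ and $v=J_\mu y$. By (2.1),

$$d^2(w,v)-d^2(u,v)-d^2(w,u)\le\beta\big(d^2(y,v)-d^2(u,v)-d^2(y,u)\big).$$

Inserting this in (2.2) gives $-2d^2(u,v)/\mu\ge0$. Hence $u=v$. □

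We call $\lambda/\beta$ the *duration* of $Q_{\lambda,\beta}$. Note that $Q_{\lambda,1}=J_\lambda$. A *product* means a finite composition of such mappings, and its *total duration* is the sum of their durations.

The next lemma is a version of the Crandall–Liggett theorem [13], proved by Kobayashi's induction [14]. See [15] for a generation theorem in CAT(0) spaces.

**Lemma 2.3** *Let $A$ be admissible and let $E$ be the closure of $\bigcup_{\lambda>0}J_\lambda(X)$. Then $E$ is convex and contains the range of every $Q_{\lambda,\beta}$. There is a nonexpansive semigroup $(S_t)_{t\ge0}$ on $E$, with continuous orbits and common fixed point set $Z$, such that*

$$P_kx\to S_tx\qquad(x\in E)$$

*whenever the products $P_k$ have total duration tending to $t$ and largest duration tending to $0$.*

*Proof* By Lemma 2.2(2) and density, $x\in E$ if and only if $J_hx\to x$ as $h\to0$. Thus (F) and Lemma 2.2(3) give the assertions about $E$.

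Fix $z$ in the range of a resolvent, and choose $v\ge0$ with $d(z,J_hz)\le vh$ for all $h$. Say that $x$ has *type* $(s,\sigma)$ if $d(x,z)\le vs$ and

$$d^2(x,J_h^jz)\le v^2\big((s-jh)^2+\sigma+jh^2\big)\qquad(h>0,\ j\ge0).$$

The point $z$ has type $(0,0)$.

If $x$ has type $(s,\sigma)$, then $J_\lambda x$ has type $(s+\lambda,\sigma+\lambda^2)$. Indeed, $d(J_\lambda x,z)\le v(s+\lambda)$, which also settles $j=0$. With $\Delta=s+\lambda-jh$, inequality (2.2) and induction on $j$ give

$$\begin{aligned}
(\lambda+h)d^2(J_\lambda x,J_h^jz)&\le h\,d^2(x,J_h^jz)+\lambda\,d^2(J_\lambda x,J_h^{j-1}z)\\
&\le v^2h\big((\Delta-\lambda)^2+\sigma+jh^2\big)+v^2\lambda\big((\Delta+h)^2+\sigma+\lambda^2+(j-1)h^2\big)\\
&=v^2(\lambda+h)\big(\Delta^2+\sigma+\lambda^2+jh^2\big).
\end{aligned}$$

By convexity, if $x_i$ has type $(s_i,\sigma_i)$, then $\beta x_1\oplus(1-\beta)x_2$ has type

$$\big(\beta s_1+(1-\beta)s_2,\ \ \beta\sigma_1+(1-\beta)\sigma_2+\beta(1-\beta)(s_1-s_2)^2\big).$$

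Lemma 2.2(3) now shows that a mapping of duration $\mu$ changes type $(s,\sigma)$ into type $(s+\mu,\sigma+\mu^2)$.

In particular, $\{J_{1/k}^{\lfloor tk\rfloor}z\}_k$ is a Cauchy sequence. Its limit $S_tz$ satisfies

$$d^2(Pz,S_tz)\le v^2\Big(\big(\textstyle\sum_i\mu_i-t\big)^2+\sum_i\mu_i^2\Big)$$

for every product $P$ with durations $\mu_i$. This proves the convergence at $z$ and gives $d(S_sz,S_tz)\le v|s-t|$. Convergence and continuity extend to $E$ by nonexpansiveness. Concatenating products gives the semigroup law.

Points of $Z$ are clearly fixed. Conversely, let $S_tx=x$ for all $t$, and put $x_j=J_{1/k}^jx$ and $y=J_1x$. The convergence just proved implies $\max_{j\le k}d(x_j,x)\to0$ as $k\to\infty$. By (2.2),

$$k\big(d^2(x_{j-1},y)-d^2(x_j,y)\big)+d^2(x,x_j)-d^2(x_j,y)-d^2(x,y)\ge0.$$

Averaging over $1\le j\le k$ and letting $k\to\infty$ yields $-2d^2(x,y)\ge0$. Hence $x\in Z$. □

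**Definition 2.4** A *rotation* in $X$ is a nontrivial one-parameter group $(g_t)_{t\in\mathbf R}$ of isometries of a closed convex set $Y\subset X$, with continuous orbits and a common fixed point. If there is none, $X$ is *rotation-free*.

The isometries need not extend to $X$. For instance, every space containing an isometric copy of a Euclidean or hyperbolic disc has a rotation.

The next proof uses the idea of Dafermos and Slemrod [16] that a contraction semigroup acts isometrically on its limit sets.

**Lemma 2.5** *Let $X$ be rotation-free, $A$ admissible, $B\subset X$ bounded and $\varepsilon>0$. There are $\tau>0$ and $\delta\in(0,1)$ such that $d(Px,Z)\le\varepsilon$ for all $x\in B$ and all products $P$ with durations less than $\delta$ and total duration in $[\tau,\tau+1]$.*

*Proof* Take a closed ball containing $B$ and centered at some $p\in Z$. Its intersection $K$ with $E$ is compact, convex and $S_t$-invariant. The sets $S_t(K)$ decrease to a compact set $Y\ni p$, and compactness gives $S_t(Y)=Y$. A nonexpansive surjection of a compact metric space onto itself is an isometry [17, Sect. 1.6]. Thus $(S_t|_Y)$ extends to a group of isometries fixing $p$.

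The set $Y$ is convex. Indeed, let $a,b\in Y$, and write $a=S_ta'$ and $b=S_tb'$ with $a',b'\in Y$. Since $d(a,b)=d(a',b')$, the nonexpansive mapping $S_t$ carries $[a',b']\subset K$ onto $[a,b]$. Hence $[a,b]\subset S_t(K)$ for all $t$.

As $X$ is rotation-free, the group is trivial, and $Y\subset Z$ by Lemma 2.3. Choose $\tau>0$ such that $S_\tau(K)$ lies within distance $\varepsilon/2$ of $Z$.

If no $\delta$ works, there are counterexamples $P_k,x_k$ with largest duration tending to zero. The first factor of $P_k$ maps $x_k$ into $K$. Along a subsequence these images converge to some $x\in K$, and the total durations converge to some $t\ge\tau$. Then $P_kx_k\to S_tx\in S_\tau(K)$, a contradiction. □

**Lemma 2.6** *Let $U:X\to X$ be nonexpansive and $h>0$. Define $J^h_\lambda x$ as the unique solution of*

$$u=(1-\theta)x\oplus\theta Uu,\qquad\theta=\lambda/(\lambda+h).$$

*Then $(J_\lambda^h)_{\lambda>0}$ satisfies (2.2).*

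*Proof* For every $v$, inequality (2.1) can be rearranged as

$$\frac{d^2(x,v)-d^2(u,v)-d^2(x,u)}{\lambda}\ge\frac{d^2(u,v)+d^2(u,Uu)-d^2(Uu,v)}{h}.$$

Take $v=J_\mu^hy$ and add the corresponding inequality for $v$. The right-hand sides sum to $\frac2h\big(d^2(u,v)-\langle\overrightarrow{uv},\overrightarrow{UuUv}\rangle\big)\ge0$. □

Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent exponential random variables with mean $1$. For a bounded continuous function $F$ on $\mathbf R$, put

$$(R_\lambda F)(t)=\mathbb E\,F(t-\lambda\zeta).$$

The following lemma converts a rotation into an operator whose resolvents are dominated by these linear averages.

**Lemma 2.7** *Suppose that $X$ has a rotation. There are $\varepsilon>0$ and $L\ge1$ such that, for every $\delta>0$, one can find an admissible $A$ and a bounded continuous curve $a:\mathbf R\to X$ with the following properties. Write $F_x(t)=d(x,a(t))$ and $\omega=F_{a(0)}$.*

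1. *$\omega(t+s)\le\omega(t)+\varepsilon(1+|s|/\delta)$ for all $s,t$.*
2. *There are $\ell>0$ and a continuous piecewise linear $H:[0,\infty)\to[0,\infty)$, with slopes in $\{1,L\}$, such that $\omega\circ H$ has mean at most $3\varepsilon$ on every interval of length $\ell$.*
3. *$F_{J_\lambda x}\le R_\lambda F_x$ for all $x$ and $\lambda$.*
4. *$d(a(t),Z)\ge8\varepsilon$ for all $t$.*

*Proof* Let $(g_t)$ act on $Y$ and fix $p$. Take a nonconstant orbit $a(t)=g_ta(0)$. Then $\omega$ is bounded, continuous, even and subadditive. Put $\varepsilon=\frac1{16}\sup\omega$.

Choose $\delta>0$ with $\omega\le\varepsilon$ on $[0,\delta]$. The orbit has a finite $\varepsilon$-net $\{a(r_i)\}$, so for every $t$ there is an $i$ with $\omega(t-r_i)\le\varepsilon$. Hence, for some $\Lambda>0$, every interval of length $\Lambda$ contains a point where $\omega\le\varepsilon$. The same argument with finer nets gives $\liminf_{t\to\infty}\omega(t)=0$.

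Set $L=\max\{1,32\Lambda/\delta\}$. A linear change of the group parameter multiplies $\delta$ and $\Lambda$ by the same factor. We can therefore give $\delta$ any prescribed value without changing $\varepsilon$ or $L$. Subadditivity now gives (1).

Each interval $[j(\Lambda+\delta),(j+1)(\Lambda+\delta)]$ contains a subinterval of length $\delta$ on which $\omega\le2\varepsilon$. Let $H$ start at $0$, cross these subintervals at speed $1$, and cross the rest at speed $L$. Each full interval takes time $\ell=\delta+\Lambda/L$. In any time interval of length $\ell$, at most $2\Lambda/L\le\ell/16$ is spent outside the chosen subintervals. This proves (2).

Apply Lemma 2.6 to $U=g_hP_Y$. The points $J_\lambda^hx$ lie in the compact ball about $p$ of radius $d(x,p)$. By Tychonoff's theorem, along a subnet $h\to0$ they converge for all $(\lambda,x)$ to points $J_\lambda x$. The limit family satisfies (2.2) and fixes $p$, so it defines an admissible $A$.

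For $u=J_\lambda^hx$, convexity and $Ua(t-h)=a(t)$ give $F_u(t)\le(1-\theta)F_x(t)+\theta F_u(t-h)$. Consequently,

$$F_u(t)\le\sum_{j\ge0}(1-\theta)\theta^jF_x(t-jh).$$

The right-hand side tends to $R_\lambda F_x(t)$ as $h\to0$, which proves (3).

Finally, let $z\in Z$ and $s>0$. By (3) and the law of large numbers, $F_z(t)\le R_{s/k}^kF_z(t)\to F_z(t-s)$. Thus $F_z$ is nonincreasing. Since $|F_z(t+s)-F_z(t)|\le\omega(s)$ and $\liminf_{s\to\infty}\omega(s)=0$, it is constant. The inequality $\omega(t)\le F_z(0)+F_z(t)$ gives (4). □

**Lemma 2.8** ([18]) *If $0\le s_{n+1}\le(1-\kappa_n)s_n+\kappa_nt_n$, where $\kappa_n\in[0,1]$, $\sum\kappa_n=\infty$ and $\limsup t_n\le0$, then $s_n\to0$.*

## 3 The main results

We begin with algorithm (1.2). Call a positive sequence $\{\lambda_n\}$ *universal for $X$* if (1.2) converges to a zero of $A$ for every admissible $A$ and every $x_1\in X$.

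**Theorem 3.1** *Let $X$ be a proper Hadamard space with more than one point.*

*(a) If $X$ is rotation-free, then $\{\lambda_n\}$ is universal if and only if $\sum\lambda_n=\infty$.*

*(b) If $X$ has a rotation, then $\{\lambda_n\}$ is universal if and only if $\sum\lambda_n^2=\infty$.*

*Proof* The distance from $x_n$ to each zero is nonincreasing. By properness, convergence to a zero therefore follows from either $\liminf r(x_n)=0$ or $\liminf d(x_n,Z)=0$.

(I) *The condition $\sum\lambda_n^2=\infty$ is always sufficient.*

This step is known (compare [3, 5, 6]). By Lemma 2.2,

$$\sum\lambda_n^2r(x_{n+1})^2\le\sum d^2(x_n,x_{n+1})\le d^2(x_1,Z),$$

so $\liminf r(x_n)=0$.

(II) *In a rotation-free space, $\sum\lambda_n=\infty$ is sufficient.*

By (I) we may assume $\lambda_n\to0$. Given $\varepsilon>0$, apply Lemma 2.5 with $B=\{x_n:n\ge1\}$ to a late block of steps with total duration in $[\tau,\tau+1]$. This gives $\liminf d(x_n,Z)\le\varepsilon$.

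(III) *The condition $\sum\lambda_n=\infty$ is always necessary.*

By Lemma 2.6 with $U\equiv p$ and $h=1$, the mappings

$$J_\lambda x=\frac1{1+\lambda}x\oplus\frac\lambda{1+\lambda}p \tag{3.1}$$

define an admissible operator with $Z=\{p\}$. Here $d(x_{n+1},p)=d(x_1,p)\prod_{i\le n}(1+\lambda_i)^{-1}$. This has a positive limit if $x_1\ne p$ and $\sum\lambda_n<\infty$.

(IV) *In a space with a rotation, $\sum\lambda_n^2=\infty$ is necessary.*

Suppose that $\delta^2:=\sum\lambda_n^2<\infty$. Apply Lemma 2.7 with this $\delta$, and put $x_1=a(0)$ and $t_n=\sum_{i\le n}\lambda_i$. Each $\zeta_i$ has variance $1$, so

$$d(x_{n+1},a(t_n))\le R_{\lambda_n}\cdots R_{\lambda_1}\omega(t_n)=\mathbb E\,\omega\Big(\sum_{i\le n}\lambda_i(1-\zeta_i)\Big)\le2\varepsilon.$$

Hence $d(x_n,Z)\ge6\varepsilon$ for all $n$. □

The real line is rotation-free. The next example shows that case (a) also occurs in every higher dimension.

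**Example 3.2** *For $N\ge2$, the space $\mathbf R^N$ with the metric*

$$dx^2+\sum_{i=1}^{N-1}(i+e^x)^2\,dy_i^2$$

*is a rotation-free Hadamard manifold.*

*Proof* The metric dominates the Euclidean one, so it is complete. Put

$$e_0=\partial_x,\qquad e_i=(i+e^x)^{-1}\partial_{y_i},\qquad a_0=1,\qquad a_i=\frac{e^x}{i+e^x}.$$

By the warped product formulas, the curvature operator is diagonal in the basis $e_i\wedge e_j$, with sectional curvatures $-a_ia_j$. Thus

$$\mathcal R(\xi,\eta)\eta=-\langle G\eta,\eta\rangle G\xi+\langle G\xi,\eta\rangle G\eta,\qquad\text{where }Ge_i=a_ie_i.$$

The operator $G$ is positive definite with simple eigenvalues. In particular, all sectional curvatures are negative. The Hessian of the function $x$ is diagonal in the same frame, with eigenvalues $0,a_1,\dots,a_{N-1}$.

Let $(g_t)$ be a group of isometries of a closed convex set $Y$, with a common fixed point. By [19, Theorem 1.6], $Y$ is a topological manifold with possibly empty boundary, whose interior $Y^\circ$ is smooth, connected and totally geodesic. Each $g_t$ restricts to a Riemannian isometry of $Y^\circ$. If $\dim Y\le1$, then $g_t=g_{t/2}^2$ is the identity. Assume $\dim Y\ge2$.

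The tangent spaces of $Y^\circ$ are invariant under $\mathcal R$. Given a tangent vector $\xi$, choose a nonzero tangent vector $\eta\perp G\xi$. The displayed formula shows that $G\xi$ is tangent. Hence the tangent spaces are spanned by a subset of the frame, and this subset is constant by connectedness. It contains $e_0$, since otherwise $x$ would be constant along geodesics of $Y^\circ$ while having positive second derivative.

So $Y^\circ$ is open in an affine coordinate subspace containing the $x$-direction. Its scalar curvature is a strictly decreasing function of $x$. Therefore $g_{t/2}$ preserves $x$, its gradient, and the eigenlines of its Hessian. It thus preserves each tangent $e_i$ up to a constant sign. Its square $g_t$ preserves all the coordinate vector fields of $Y^\circ$, and so is a coordinate translation on $Y$. Having a fixed point, it is the identity. □

We now turn to (1.3). From here on, $\alpha_n\in(0,1)$, $\beta_n\in(0,1]$, $\lambda_n>0$ and $\Gamma=\operatorname{Fix}(T)\cap Z$.

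**Theorem 3.3** *Let $X$ be a proper Hadamard space, $A$ an admissible operator, $T$ an asymptotically nonexpansive mapping with sequence $\{k_n\}$, and $f$ a contraction with coefficient $\gamma\in[0,1)$. Suppose that $\Gamma\ne\emptyset$ and*

*(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*(ii) $(k_n-1)/\alpha_n\to0$;*

*(iii) $d(T^nx,T^{n+1}x)\to0$ for each $x\in X$.*

*Assume also one of the following:*

*(a) $\lambda_n/\sqrt{\alpha_n}\to\infty$;*

*(b) $T=I$ and $\lambda_n/\sqrt{\alpha_nb_n}\to\infty$;*

*(c) $T=I$, $X$ is rotation-free and $\lambda_n/\alpha_n\to\infty$.*

*Then every sequence satisfying (1.3) converges to the unique point $p$ with $p=P_\Gamma f(p)$.*

*Proof* Write

$$y_n=J_{\lambda_n}x_n,\qquad z_n=J_{\lambda_n}x_{n+1},\qquad m_n=\beta_ny_n\oplus(1-\beta_n)z_n.$$

The letter $M$ denotes constants independent of $n$.

(I) *The sequence is bounded, and $d(x_n,Tx_n)\to0$.*

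If $d(x_{n+1},p)\ge d(x_n,p)$, then

$$d(x_{n+1},p)\le\alpha_nd(f(p),p)+\big(\alpha_n\gamma+(1-\alpha_n)k_n\big)d(x_{n+1},p).$$

For large $n$, this and (ii) give $d(x_{n+1},p)\le2d(f(p),p)/(1-\gamma)$. Hence $\{x_n\}$ is bounded, and

$$d(x_{n+1},T^nm_n)\le M\alpha_n. \tag{3.2}$$

The powers of $T$ have a common Lipschitz constant, so (iii) holds uniformly on compact sets. Together with (3.2), this gives $d(x_n,Tx_n)\to0$.

(II) *We estimate $r(m_n)$.*

Put

$$D_n=\beta_nd^2(x_n,y_n)+(1-\beta_n)d^2(x_{n+1},z_n)+\beta_n(1-\beta_n)d^2(y_n,z_n).$$

By (2.1) and Lemma 2.2(1),

$$d^2(m_n,q)\le\beta_nd^2(x_n,q)+(1-\beta_n)d^2(x_{n+1},q)-D_n\qquad(q\in Z). \tag{3.3}$$

Let $(x_n',y_n')$ be $(x_n,y_n)$ if $\beta_n\ge\frac12$, and $(x_{n+1},z_n)$ otherwise. Then $d(x_n',y_n')\le\sqrt{2D_n}$ and $d(m_n,y_n')\le\sqrt{D_n}$. Lemma 2.2(2) gives $r(y_n')\le d(x_n',y_n')/\lambda_n$. Thus

$$d(m_n,x_n')\le3\sqrt{D_n},\qquad r(m_n)\le2\sqrt{D_n}+\frac{\sqrt{2D_n}}{\lambda_n}. \tag{3.4}$$

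If $T=I$ and $\beta_n<\frac12$, then (3.2) also gives

$$d(x_n',y_n')\le M\alpha_n+\beta_nd(y_n,z_n)\le M\alpha_n+\sqrt{2\beta_nD_n}.$$

Therefore, for $T=I$ and every value of $\beta_n$,

$$r(m_n)\le2\sqrt{D_n}+\frac{M\alpha_n+2\sqrt{\beta_nD_n}}{\lambda_n}. \tag{3.5}$$

(III) *In case (c), $\rho_n:=d(x_n,Z)$ tends to zero.*

Fix $\varepsilon>0$, and take $\tau,\delta$ from Lemma 2.5 for $B=\{x_n:n\ge1\}$. Call step $n$ *short* if its duration $\mu_n=\lambda_n/\beta_n$ is less than $\delta$, and *long* otherwise.

Let $w_n=Q_{\lambda_n,\beta_n}x_n$. By (3.2), $d(x_{n+1},w_n)\le M\alpha_n+(1-\beta_n)d(x_{n+1},w_n)$. Hence

$$d(x_{n+1},w_n)\le M\alpha_n/\beta_n=o(\mu_n). \tag{3.6}$$

Also, (3.2) and (3.3) with $q=P_Zx_n$ give

$$D_n\le M\alpha_n+\beta_n(\rho_n^2-\rho_{n+1}^2).$$

Consider a subsequence of long steps with $\limsup(\rho_n-\rho_{n+1})\le0$. Along it, $D_n\le M\alpha_n+o(\beta_n)$ and $\beta_n/\lambda_n\le1/\delta$. So $r(m_n)\to0$ by (3.5), and $\rho_{n+1}\to0$ by compactness and (3.2). It follows that, for some $c>0$, every sufficiently late long step satisfies

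$$\rho_{n+1}\le\max\{\varepsilon,\rho_n-c\}. \tag{3.7}$$

Divide the steps into consecutive blocks, ending a block as soon as it contains a long step or its total duration reaches $\tau$. The blocks are finite because $\sum\lambda_n=\infty$. The short steps of a block have total duration at most $\tau+1$, so their errors (3.6) add up to $o(1)$. During these steps $\rho_n$ therefore increases by at most $o(1)$.

Use Lemma 2.5 for blocks without a long step, and (3.7) for the others. In every late block, the final value of $\rho_n$ is then at most the larger of $2\varepsilon$ and the initial value minus $c/2$. Hence $\limsup\rho_n\le2\varepsilon$.

(IV) *The sequence converges to $p$.*

Put

$$s_n=d^2(x_n,p),\qquad\bar s_n=\beta_ns_n+(1-\beta_n)s_{n+1},\qquad v_n=T^nm_n,\qquad h_n=\langle\overrightarrow{pf(p)},\overrightarrow{pv_n}\rangle.$$

By (2.1),

$$s_{n+1}\le M\alpha_n^2+(1-\alpha_n)^2d^2(v_n,p)+2\alpha_n(1-\alpha_n)\langle\overrightarrow{pf(y_n)},\overrightarrow{pv_n}\rangle.$$

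The last pairing is at most $h_n+\frac\gamma2(s_n+d^2(v_n,p))$. Moreover, $d^2(v_n,p)\le\bar s_n-D_n+o(\alpha_n)$ by (ii) and (3.3). For large $n$ we obtain

$$s_{n+1}\le\big(1-(2-\gamma)\alpha_n\big)\bar s_n+\gamma\alpha_ns_n+\alpha_nt_n,\qquad t_n=2h_n-\frac{D_n}{2\alpha_n}+o(1).$$

Solving for $s_{n+1}$ gives

$$s_{n+1}\le(1-\kappa_n)s_n+\kappa_n\frac{t_n}{2(1-\gamma)},\qquad\text{with }\ 2(1-\gamma)\alpha_n\le\kappa_n\le1.$$

By Lemma 2.8, it remains to show that $\limsup t_n\le0$.

Suppose that $t_n\ge\eta>0$ along a subsequence. Along it, $D_n=O(\alpha_n)$, so $d(m_n,Tm_n)\to0$ by (I) and (3.4). Also $r(m_n)\to0$. This follows from (3.4) in case (a), from (3.5) and $b_n\ge\max\{\alpha_n,\beta_n\}$ in case (b), and from (III) in case (c). A further subsequence of $\{m_n\}$ thus converges to some $q\in\Gamma$. Then $v_n\to q$, and $h_n\to\langle\overrightarrow{pf(p)},\overrightarrow{pq}\rangle\le0$. This contradicts $t_n\ge\eta$. □

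The last theorem shows that in none of (a)–(c) is it enough for the ratio to be bounded away from zero. In its examples $f$ is constant and $T$ is a metric projection or the identity. Thus (1.3) determines $\{x_n\}$ uniquely, and (ii) and (iii) hold with $k_n=1$.

**Theorem 3.4** *Let $X$ be a proper Hadamard space. In each case below there are an admissible $A$, a mapping $T$ with $\Gamma\neq\emptyset$, and a point $x_1$ such that, with $f\equiv x_1$, the assertion holds for all sequences $\{\alpha_n\}\subset(0,1)$ and $\{\beta_n\}\subset(0,1]$.*

*(a) If $X$ is a Hadamard manifold of dimension at least two, then $T$ is the projection onto a geodesic segment, and $\inf_nd(x_n,\Gamma)>0$ whenever $\lambda_n\le\sqrt{\alpha_n}$ for all $n$.*

*(b) If $X$ has a rotation, then $T=I$, and $\limsup d(x_n,\Gamma)>0$ for some parameters with*

$$\sqrt{\alpha_nb_n}\le\lambda_n\le L\sqrt{\alpha_nb_n}.$$

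*Here $L$ depends only on $X$.*

*(c) If $X$ has more than one point, then $T=I$, and $\inf_nd(x_n,\Gamma)>0$ whenever $\lambda_n\le\alpha_n$ for all $n$.*

*Proof* Part (a) follows the pattern of the plane example in [9]. Since $X$ may have no rotation, we build a monotone vector field that acts like one along a single segment.

(I) *Construction of the vector field for (a).*

Fix $p\in X$ and an orthonormal basis $e_1,\dots,e_N$ of $T_pX$. Let $O_\tau$ rotate the $(e_1,e_2)$-plane through the angle $\tau$. Let $\Psi_\tau:\mathbf R\times\mathbf R^{N-1}\to X$ be the Fermi chart along the geodesic $s\mapsto\exp_p(sO_\tau e_1)$, formed with the parallel translates of $O_\tau e_2,\dots,O_\tau e_N$. We use the coordinates $(s,y)$ of $\Psi_0$ and write $c(s)=\Psi_0(s,0)$. The projection of $(s,y)$ onto this axis is $c(s)$, at distance $|y|$.

Define

$$W=\partial_\tau\Psi_\tau|_{\tau=0}\circ\Psi_0^{-1}.$$

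On the axis, $W$ is a Jacobi field perpendicular to the axis and vanishing only at $p$. In every chart $\Psi_\tau$, the metric agrees with the Euclidean one to first order at $y=0$. Differentiating in $\tau$ shows that the Lie derivative of the metric along $W$ is $O(|y|^2)$. Thus, on $|s|\le2$, $|y|\le1$,

$$|\langle\nabla_\xi W,\xi\rangle|\le M|y|^2|\xi|^2. \tag{3.8}$$

For $0<\ell\le1$, consider the function

$$\varphi=|y|^2/w,\qquad w=9-s^2/\ell^2,$$

on the region $|s|\le2\ell$, $|y|\le\ell$. Its coordinate second derivative in the direction $\xi=(\xi_1,\xi')$ is

$$\frac2w\Big|\xi'+\frac{2s\xi_1}{\ell^2w}y\Big|^2+\frac{2\xi_1^2|y|^2}{\ell^2w^2}\ \ge\ c_0\Big(|\xi'|^2+\frac{\xi_1^2|y|^2}{\ell^2}\Big)\ \ge\ \frac{c_0}{\ell^2}|y|^2|\xi|^2,$$

with an absolute constant $c_0>0$. The first derivatives of $\varphi$ and the Christoffel symbols are $O(|y|)$, uniformly in $\ell$. So the Riemannian Hessian differs from this expression by at most $M|y|^2|\xi|^2$. By (3.8), for small $\ell$ the field $V=W+\operatorname{grad}\varphi$ satisfies $\langle\nabla_\xi V,\xi\rangle\ge0$ on the region. On the axis, $V=W$.

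Fix such an $\ell$, and let $\Omega$ be the closed $\ell$-neighborhood of $c([0,\ell])$. This is a compact convex subset of the region. Integrating along geodesics, and writing $\log_u=\exp_u^{-1}$, we get

$$\langle V(u),\log_uv\rangle+\langle V(v),\log_vu\rangle\le0\qquad(u,v\in\Omega). \tag{3.9}$$

(II) *The resolvents of this field.*

Let $x\in X$ and $\lambda>0$. As in [20], Brouwer's theorem gives a fixed point $u\in\Omega$ of $u\mapsto P_\Omega\exp_u(\log_ux-\lambda V(u))$. It satisfies

$$\langle\lambda V(u)-\log_ux,\log_uv\rangle\ge0\qquad(v\in\Omega). \tag{3.10}$$

Since $\log_u$ is nonexpansive,

$$d^2(x,v)-d^2(u,v)-d^2(x,u)\ge-2\langle\log_ux,\log_uv\rangle\ge-2\lambda\langle V(u),\log_uv\rangle.$$

By (3.9), any two solutions of problems (3.10) satisfy (2.2). In particular, $J_\lambda x:=u$ is unique, and Lemma 2.1 provides an operator $A$. An interior point of $\Omega$ is a zero of $A$ exactly when $V$ vanishes there. Thus $A$ is admissible, and $T=P_{c([0,\ell])}$ gives $\Gamma=\{p\}$.

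Let $\psi=d(\cdot,c(3\ell))$, let $x\in c([0,\ell])$, and put $u=J_\lambda x$. Taking $v=x$ in (3.10) gives $d(u,x)\le\lambda\max_\Omega|V|$. For small $\lambda$, the point $u$ is therefore interior to $\Omega$, and $\log_ux=\lambda V(u)$. The function $\langle\operatorname{grad}\psi,V\rangle$ is Lipschitz on $\Omega$ and vanishes at $x$. By convexity of $\psi$,

$$\psi(u)\le\psi(x)-\lambda\langle\operatorname{grad}\psi(u),V(u)\rangle\le\psi(x)+M\lambda^2.$$

As $\Omega$ is bounded, $\psi(u)\le\psi(x)+M\lambda^2$ holds for all $\lambda$ after enlarging $M$. Multiplying $V$ by a small positive constant, we may assume

$$\psi(J_\lambda x)\le\psi(x)+\ell\lambda^2/2\qquad(x\in c([0,\ell]),\ \lambda>0). \tag{3.11}$$

(III) *Proof of (a) and (c).*

For (a), take $x_1=c(\ell)$. Then $x_n=c(s_n)$ with $s_n\in[0,\ell]$. Put $\bar s_n=\beta_ns_n+(1-\beta_n)s_{n+1}$, and let $m_n$ be as in the proof of Theorem 3.3. By (3.11) and convexity, $\psi(m_n)\le3\ell-\bar s_n+\ell\lambda_n^2/2$. Hence the $s$-coordinate of $m_n$, and also that of $Tm_n$, is at least $\bar s_n-\ell\lambda_n^2/2$. If $\lambda_n^2\le\alpha_n$, this gives

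$$s_{n+1}\ge\alpha_n\ell/2+(1-\alpha_n)\bar s_n.$$

Whenever $s_{n+1}<s_n$, we have $\bar s_n\ge s_{n+1}$, and so $s_{n+1}\ge\ell/2$. Therefore $d(x_n,p)\ge\ell/2$ for all $n$.

For (c), use (3.1) with $x_1\ne p$. The iterates lie on $[p,x_1]$, and $s_n=d(x_n,p)/d(x_1,p)$ satisfies

$$s_{n+1}=\alpha_n+\frac{1-\alpha_n}{1+\lambda_n}\,\bar s_n.$$

If $\lambda_n\le\alpha_n$ and $s_{n+1}<s_n$, then $s_{n+1}\ge\alpha_n+(1-2\alpha_n)s_{n+1}$. Thus $s_n\ge\frac12$ for all $n$.

(IV) *Proof of (b).*

We choose the steps so that most of the viscosity weight falls at times when the orbit $a(t)$ is near its starting point. Apply Lemma 2.7 with $\delta=L$, and take $x_1=a(0)$. Put $\theta_n=\alpha_n/b_n\in(0,1)$. For a number $u\in[0,\ell]$ to be chosen later, define

$$t_n=H\Big(u+\sum_{i=1}^{n-1}\sqrt{\theta_i}\Big),\qquad\mu_n=t_{n+1}-t_n,\qquad\lambda_n=b_n\mu_n.$$

Then $\sqrt{\theta_n}\le\mu_n\le L\sqrt{\theta_n}$, so $\lambda_n$ lies in the required range.

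Write $F_n=F_{x_n}$. Convexity and Lemma 2.7(3) give

$$F_{n+1}\le\alpha_n\omega+(1-\alpha_n)\beta_nR_{\lambda_n}F_n+(1-b_n)R_{\lambda_n}F_{n+1}.$$

A geometric sum of independent exponential variables is exponential, that is, $\sum_{j\ge1}b(1-b)^{j-1}R_\lambda^j=R_{\lambda/b}$. Substituting the preceding inequality into itself repeatedly, we obtain

$$F_{n+1}\le\theta_n\big(b_n\omega+(1-b_n)R_{\mu_n}\omega\big)+(1-\theta_n)R_{\mu_n}F_n.$$

Since $\mu_n\le L$, Lemma 2.7(1) gives $R_{\mu_n}\omega\le\omega+2\varepsilon$. Hence

$$F_{n+1}\le\theta_n(\omega+2\varepsilon)+(1-\theta_n)R_{\mu_n}F_n. \tag{3.12}$$

Set $\theta_0=1$ and $\pi_{k,n}=\theta_k\prod_{i=k+1}^n(1-\theta_i)$. These weights do not depend on $u$, and they satisfy

$$\sum_{k=0}^n\pi_{k,n}=1,\qquad\sum_{k=0}^n\pi_{k,n}\sum_{i=k+1}^n\theta_i=\sum_{i=1}^n\theta_i\prod_{j=i}^n(1-\theta_j)\le1.$$

Iterate (3.12) from $F_1=\omega$ and evaluate at $t_{n+1}$. Lemma 2.7(1) and the Cauchy–Schwarz inequality yield

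$$\begin{aligned}
d(x_{n+1},a(t_{n+1}))&\le2\varepsilon+\sum_{k=0}^n\pi_{k,n}\,\mathbb E\,\omega\Big(t_{k+1}+\sum_{i=k+1}^n\mu_i(1-\zeta_i)\Big)\\
&\le3\varepsilon+\sum_{k=0}^n\pi_{k,n}\Big[\omega(t_{k+1})+\varepsilon\Big(\sum_{i=k+1}^n\theta_i\Big)^{1/2}\Big]\\
&\le4\varepsilon+\Phi_n(u),
\end{aligned}$$

where $\Phi_n(u)=\sum_{k=0}^n\pi_{k,n}\,\omega(t_{k+1})$.

By Lemma 2.7(2), each $\Phi_n$ has mean at most $3\varepsilon$ on $[0,\ell]$. Fatou's lemma provides a $u$ with $\liminf\Phi_n(u)\le3\varepsilon$. For this $u$, Lemma 2.7(4) gives

$$\limsup_{n\to\infty}d(x_n,Z)\ge8\varepsilon-7\varepsilon>0.$$

Since $\Gamma=Z$, this proves (b). □

**Remark 3.5** Theorem 3.4 allows arbitrary weights, so the additional hypothesis $|\alpha_n-\alpha_{n-1}|/\alpha_n^2\to0$ of [7] does not lower any of the three thresholds. In part (b) the ratio $\lambda_n/\sqrt{\alpha_nb_n}$ may oscillate within $[1,L]$, and we do not assert failure for every sequence in that range. Properness is used in Theorems 3.1 and 3.3, and we make no claim for nonproper spaces.
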